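\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\WW}{\mathcal{W}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\EE}{\mathbb{E}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Phase retrieval from arbitrarily sparse lattices in nilpotent groups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $\pi$ be an irreducible representation of a simply connected, connected nilpotent Lie group, and assume that $\pi$ is not square-integrable modulo its projective kernel. We prove that for every lattice, however sparse, the lattice orbit of a generic vector does phase retrieval. If the lattice is discrete modulo the projective kernel, the vector can be chosen smooth. This is in contrast to the short-time Fourier transform on the line, where phase retrieval is known to fail for every window and every lattice.

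The same method gives a density theorem for countably infinite amenable groups whose nontrivial conjugacy classes are infinite: every nonzero subrepresentation of a twisted regular representation with von Neumann dimension less than $1/4$ has an orbit that is a Parseval frame and does phase retrieval.
\end{abstract}
\maketitle

\noindent\textbf{\small Keywords:} {\small phase retrieval; nilpotent Lie group; lattice; sampling; group frame; von Neumann dimension}

\noindent\textbf{\small AMS Subject Classification:} {\small 42C15; 22E27; 22D25; 94A12; 94A20}

\section{Introduction}

Let $\pi$ be a unitary, possibly projective, representation of a group $G$ on a complex Hilbert space $\HH$. For a \emph{window} $\eta\in\HH$ put $V_\eta f(g)=\langle f,\pi(g)\eta\rangle$. Given a subgroup $\Gamma$ of $G$, we say that $\eta$ \textbf{does phase retrieval on $\Gamma$} if, for all $f,h\in\HH$,
\[
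|V_\eta f|=|V_\eta h| \text{ on } \Gamma \quad\Longrightarrow\quad h\in\mathbb{T}f .
\]
Here $\mathbb T$ is the unit circle.

F\"uhr and Oussa \cite{FO} proved that every irreducible representation of a simply connected, connected nilpotent Lie group $G$ has a window that does phase retrieval on all of $G$. F\"uhr \cite{Fu} recently obtained the analogous result for continuous wavelet transforms in any dimension. Both theorems use a continuum of measurements. It is natural to ask whether a lattice, that is, a discrete cocompact subgroup, would suffice. In the best known case the answer is negative.

\begin{example}\label{ex:heis} (The Heisenberg group)
For the Schr\"odinger representation on $L^2(\mathbb{R})$, the measurements are the moduli of the short-time Fourier transform
\[
\int_{\mathbb{R}} f(t)\,\overline{\eta(t-p)}\,e^{-2\pi i qt}\,dt .
\]
Grohs and Liehr \cite{GL} showed that there is no window $\eta\in L^2(\mathbb{R})$ and no lattice of points $(p,q)\in\mathbb{R}^2$ for which these moduli determine every $f$ up to a constant phase. Known ways around this barrier use several windows \cite{GLR}, or sampling sets that are not lattices \cite{GL2,DGLT}.
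\end{example}

We show that this behaviour is not representative of nilpotent groups. It changes completely when one parameter is added.

\begin{example}\label{ex:engel} (The Engel group)
The four-dimensional, three-step nilpotent Lie group acts irreducibly on $L^2(\mathbb{R})$ by
\[
\pi(p,q,s,r)\eta(t)=e^{2\pi i(r+qt+st^2)}\eta(t-p).
\]
The smooth vectors are the Schwartz functions. The projective kernel is the center, which has odd codimension, so $\pi$ is not square-integrable modulo it. For each integer $j\ge1$, the elements with coordinates in $j\mathbb{Z}$ form a lattice. By Corollary \ref{cor:char} below, there is one Schwartz function $\eta$ such that, for \emph{each} $j\geq 1$, the numbers
\[
\Big|\int_{\mathbb{R}} f(t)\,\overline{\eta(t-p)}\,e^{-2\pi i(qt+st^2)}\,dt\Big|,\qquad (p,q,s)\in(j\mathbb{Z})^3,
\]
determine every $f\in L^2(\mathbb{R})$ up to a constant phase.
\end{example}

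\subsection{Main contributions}

Write $K_\pi=\{g:\pi(g)\in\mathbb{T}\cdot\mathrm{id}\}$ for the projective kernel. An irreducible representation $\pi$ of a simply connected, connected nilpotent Lie group $G$ is square-integrable modulo $K_\pi$ exactly when its coadjoint orbit is an affine subspace \cite{MW,CG}. We prove the following.

\begin{itemize}
\item If $\pi$ is not square-integrable modulo $K_\pi$, then for every lattice $\Gamma<G$ a residual set of windows does phase retrieval on $\Gamma$. If $\Gamma K_\pi$ is closed, the same holds within the space of smooth vectors (Theorem \ref{thm:main}).
\item If $\Gamma K_\pi$ is closed and $\dim\pi>1$, then phase retrieval is possible on all finite index subgroups of $\Gamma$ if and only if the coadjoint orbit is not affine (Corollary \ref{cor:char}).
\item For countably infinite amenable groups whose nontrivial conjugacy classes are infinite, redundancy greater than $4$ suffices for the existence of a Parseval group frame doing phase retrieval (Theorem \ref{thm:icc}).
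\end{itemize}

The last result is an analogue, for a single orbit of an infinite group, of the fact that $4d-4$ generic vectors do phase retrieval in $\mathbb{C}^d$ \cite{BCE,CEHV}. We do not decide whether square-integrable representations of higher step groups do phase retrieval on sufficiently dense lattices.

The proofs use neither the induction of \cite{FO} nor the recovery of all Hilbert--Schmidt operators as in \cite{Fu}. They rest on an asymmetry between left and right translation. We find a large finite set of sampling points on which the coefficients of a given window lie close to a space of small dimension. This property survives left translation of the set. After a suitable left translation, however, small perturbations of the window change the coefficients of a given signal almost independently at the different points. A counting argument then produces a perturbation that no nearby pair of signals can compensate.

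Combining conjugation with the decay of matrix coefficients is an idea used by Oussa \cite{Ou} to construct orbit frames. There the sampling set is built together with the window, and the problem is linear.

\section{Nilpotent Lie groups}

We begin with two general lemmas, which are used again in Section \ref{sec:icc}. Scalar products are linear in the first variable. We write $\|\cdot\|_1$ and $\dist_1$ for the $\ell^1$-norm and $\ell^1$-distance on $\mathbb{C}^n$.

The first lemma is a version of the dimension count in \cite{BCE} that tolerates errors. It uses Warren's theorem \cite{Wa}, in the form that allows zeros \cite[Section 5]{Al}: $m$ real polynomials of degree at most $d$ in $\nu\le m$ variables have at most $(8edm/\nu)^\nu$ sign patterns in $\{-,0,+\}^m$.

\begin{lemma}\label{lem:count}
Let $0<\alpha<1/4$. There are $\delta>0$ and a finite nonempty subset $A$ of the closed unit disc, with $\sum_{a\in A}a=0$, such that the following holds. Let $M\subset\mathbb{C}^n$ be a subspace with $\dim M\le\alpha n$. Call $\omega\in A^n$ \textbf{solvable} if there are $F,H\in M$ and $r,s\in\mathbb{C}^n$ with
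\[
\|r\|_1+\|s\|_1\le\delta n,\qquad |F_i+\omega_i+r_i|=|H_i+s_i|\quad(1\le i\le n).
\]
Then the proportion of solvable elements in $A^n$ is at most $2^{-n}$.
\end{lemma}

\begin{proof}
Fix $\theta>0$ with $4\alpha+\theta<1$. Let $A$ consist of $L\geq4$ points, no four of which lie on a circle or a line. After translating and scaling, $A$ has sum zero and lies in the unit disc.

There is $\delta_0>0$ such that, for all $u\in\mathbb{C}$ and $t\ge0$, at most three $a\in A$ satisfy $\big||u+a|-t\big|\le\delta_0$. Otherwise there are four points $a$ and sequences $u_j,t_j$ with $|u_j+a|-t_j\to0$ for each of them. If $(u_j)$ has a bounded subsequence, the four points lie on a circle. If not, we may assume $u_j/|u_j|\to z$. Then $|u_j+a|-|u_j|\to\operatorname{Re}(\bar z a)$, and the four points lie on a line.

Put $\delta=\theta\delta_0$. For $F,H\in M$ let
\[
A_i(F,H)=\big\{a\in A:\ \big||F_i+a|-|H_i|\big|\le\delta_0\big\}.
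\]
These sets have at most three elements. If $\omega$ is solvable by means of $F,H$, then $\omega_i\in A_i(F,H)$ for all but at most $\theta n$ indices.

With $p=|F_i+a|^2$ and $q=|H_i|^2$, we have $a\in A_i(F,H)$ if and only if
\[
p+q-\delta_0^2\le0\quad\text{or}\quad (p+q-\delta_0^2)^2-4pq\le0 .
\]
Hence the tuple $(A_i(F,H))_{i}$ is determined by the signs of $2nL$ polynomials of degree at most $4$ in $\nu=4\dim M\le4\alpha n$ real variables. Warren's bound increases with $\nu$ in this range, so there are at most $(16eL/\alpha)^{4\alpha n}$ tuples. Each tuple accounts for at most $2^n3^nL^{\theta n}$ vectors $\omega$. The proportion of solvable vectors is therefore at most $(C_\alpha L^{4\alpha+\theta-1})^n$, and it remains to take $L$ large.
\end{proof}

It is essential that the lemma places no bound on the size of $F$ and $H$.

For the next definition and lemma, let $\pi$ be a projective unitary representation of a group $\Gamma$ on a separable Hilbert space $\HH$ of dimension at least two. Let $\WW$ be a Fr\'echet space continuously embedded in $\HH$. Fix $\alpha$, $A$ and $\delta$ as in Lemma \ref{lem:count}.

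\begin{definition}
A \textbf{probe} consists of an integer $n\ge2$, a number $\varepsilon>0$, and the following random objects on a finite probability space: operators $U_1,\dots,U_n\in\mathbb{T}\pi(\Gamma)$, a subspace $M\subset\mathbb{C}^n$ with $\dim M\le\alpha n$, a vector $\xi\in\WW$, and a uniformly distributed $\omega\in A^n$ that is independent of $M$. For $\zeta,f\in\HH$ we write
\[
T_\zeta f=\big(\langle f,U_i\zeta\rangle\big)_{i=1}^n .
\]
\end{definition}

\begin{lemma}\label{lem:crit}
Let $\DD\subset\HH$ be a dense subspace. Assume that for all $\psi\in\DD$ and $\kappa>0$ there is $C>0$ with the following property. For all $f_0,h_0$ in the unit ball of $\HH$, all $\eta_0\in\WW$ and every zero neighborhood $\mathcal{U}\subset\WW$, there is a probe such that
\begin{enumerate}
\item[(a)] for every outcome, $\varepsilon\xi\in\mathcal{U}$, and $\dist_1(T_{\eta_0}f,M)\le\varepsilon\kappa n$ whenever $\|f\|\le1$;
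\item[(b)] $\EE\,\|T_\xi f-\langle f,\psi\rangle\omega\|_1\le\kappa n$ for $f\in\{f_0,h_0\}$;
\item[(c)] $\EE\,\|T_\xi\|_{\HH\to\ell^1}\le Cn$.
\end{enumerate}
Then the windows doing phase retrieval on $\Gamma$ form a residual subset of $\WW$.
\end{lemma}

\begin{proof}
Let $f_0,h_0$ be linearly independent vectors of norm less than one. Since $\DD$ is a dense subspace, there is $\psi\in\DD$ with $\langle f_0,\psi\rangle=1$ and $\langle h_0,\psi\rangle=0$. Put $\kappa=\delta/12$ and take the corresponding $C$. Choose $0<\rho\le\kappa/C$ such that the open $\rho$-balls about $f_0$ and $h_0$ lie in the unit ball, and let $O$ be their product. We claim that
\[
\mathcal{N}_O=\{\eta\in\WW:\ |V_\eta f|=|V_\eta h|\text{ on }\Gamma\text{ for some }(f,h)\in O\}
\]
is nowhere dense.

Given $\eta_0$ and $\mathcal{U}$, take a probe as in the assumption. The random variable
\[
X=\|T_\xi f_0-\omega\|_1+\|T_\xi h_0\|_1+2\rho\|T_\xi\|_{\HH\to\ell^1}
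\]
has mean at most $4\kappa n$. Thus $X\le8\kappa n$ with probability at least $1/2$. By independence and Lemma \ref{lem:count}, $\omega$ is solvable with probability at most $1/4$. Fix an outcome for which $X\le 8\kappa n$ and $\omega$ is not solvable, and put $\eta_1=\eta_0+\varepsilon\xi\in\eta_0+\mathcal{U}$.

Let $\|\eta-\eta_1\|<\varepsilon\kappa$ and $(f,h)\in O$. From $\varepsilon^{-1}T_\eta=\varepsilon^{-1}T_{\eta_0}+T_\xi+\varepsilon^{-1}T_{\eta-\eta_1}$ we obtain
\[
\varepsilon^{-1}T_\eta f=F+\omega+r,\qquad \varepsilon^{-1}T_\eta h=H+s,
\]
where $F,H\in M$ and $\|r\|_1+\|s\|_1\le2\kappa n+X+2\kappa n\le\delta n$. As $\omega$ is not solvable, $|T_\eta f|\ne|T_\eta h|$. So a neighborhood of $\eta_1$ misses $\mathcal{N}_O$, which proves the claim.

By separability, countably many of the sets $O$ cover all linearly independent pairs in the open unit ball. After scaling, it follows that for $\eta$ in a residual set, $|V_\eta f|=|V_\eta h|$ on $\Gamma$ forces $f$ and $h$ to be linearly dependent.

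For such $\eta$ the map $V_\eta$ is injective. Indeed, if $V_\eta f=0$ with $f\neq0$, and $h\notin\mathbb{C}f$, then the independent vectors $h$ and $h+f$ have the same coefficients. Injectivity shows that dependent vectors with the same coefficient moduli differ by a unimodular factor.
\end{proof}

The following lemma will provide conditions (b) and (c). A family $(x_g)$ has \emph{Bessel bound} $\beta$ if $\sum_g|\langle f,x_g\rangle|^2\le\beta\|f\|^2$ for all $f$.

\begin{lemma}\label{lem:random}
Let $(W_g)_{g\in B}$ be a family of $N\ge2$ unitary operators, and let $\psi\in\HH$. Assume that $(W_gW_b^*\psi)_{g\in B}$ has Bessel bound $\beta$ for each $b\in B$. Let $n\log N\le N$. Choose $g_1,\dots,g_n\in B$ and $\omega_1,\dots,\omega_n\in A$ uniformly and independently, and put
\[
U_i=W_{g_i},\qquad \xi=\sum_{j=1}^n\overline{\omega_j}\,U_j^*\psi .
\]
Then, with an absolute constant $C_0$ and for all $f\in\HH$,
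\[
\EE\,\|T_\xi f-\langle f,\psi\rangle\omega\|_1\le n\sqrt{n\beta/N}\,\|f\|,\qquad
\EE\,\|T_\xi\|_{\HH\to\ell^1}\le C_0\sqrt\beta\,n .
\]
\end{lemma}

\begin{proof}
Note that $\|\psi\|^2\le\beta$. We have $T_\xi f=\langle f,\psi\rangle\omega+T'f$, where
\[
(T'f)_i=\sum_{j\ne i}\omega_j\langle f,U_iU_j^*\psi\rangle .
\]
The $\omega_j$ are independent with mean zero. Averaging first over $\omega$ and then over $g_i$ gives $\EE|(T'f)_i|^2\le n\beta\|f\|^2/N$. This proves the first estimate.

For the second we use standard decoupling. For $I\subset\{1,\dots,n\}$ put
\[
\xi_I=\sum_{j\notin I}\overline{\omega_j}\,U_j^*\psi,\qquad (T^If)_i=\mathbf{1}_I(i)\langle f,U_i\xi_I\rangle .
\]
Then $T'$ is four times the average of $T^I$ over all subsets $I$. It therefore suffices to bound $\EE\|T^I\|_{\HH\to\ell^1}$ for fixed $I$.

Condition on the variables with index outside $I$. The vectors $x_i=U_i\xi_I$, $i\in I$, are then independent and have norm $\|\xi_I\|$. Apply symmetrization and the contraction principle \cite[Lemma 6.3, Theorem 4.12]{LT} to real and imaginary parts. With independent random signs $\epsilon_i$ and an absolute constant $C_1$, this gives
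\begin{align*}
\EE\sup_{\|f\|\le1}\sum_{i\in I}|\langle f,x_i\rangle|
&\le C_1\Big(\sup_{\|f\|\le1}\sum_{i\in I}\EE|\langle f,x_i\rangle|+\EE\Big\|\sum_{i\in I}\epsilon_ix_i\Big\|\Big)\\
&\le C_1\big(n\|S\|+\sqrt n\,\|\xi_I\|\big).
\end{align*}
Here $S:\HH\to\ell^2(B)$ is defined by $(Sf)_g=N^{-1/2}\langle f,W_g\xi_I\rangle$.

Now average over the remaining variables. Clearly $\EE\|\xi_I\|\le\sqrt{n\beta}$. For fixed $g_j$ we have $S=\sum_{j\notin I}\omega_jS_j$ with $\|S_j\|^2\le\beta/N$, by the Bessel assumption. All $S_j$ vanish on the orthogonal complement of the $N^2$ vectors $W_gW_b^*\psi$.

For $d_1\times d_2$ matrices $Y_j$ one has
\[
\EE\Big\|\sum_j\epsilon_jY_j\Big\|\le\Big(2\log(d_1+d_2)\sum_j\|Y_j\|^2\Big)^{1/2},
\]
see \cite[Theorem 4.1.1]{Tr}. After symmetrizing the $\omega_j$, we get $\EE\|S\|\le C_2\sqrt{n\beta\log N/N}\le C_2\sqrt\beta$ with an absolute constant $C_2$. This proves the second estimate.
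\end{proof}

We now turn to nilpotent groups. Let $G$ be simply connected, connected and nilpotent, let $\Gamma<G$ be a lattice, and let $\pi$ be an irreducible representation on $\HH$ that is not square-integrable modulo $K_\pi$. Denote the Fr\'echet space of smooth vectors by $\HH^\infty$. The next two remarks fix notation and collect the known facts that we need.

\begin{remark}\label{rem:setup}
By the existence of Malcev bases for lattices \cite[Chapter 5]{CG}, there are $Y_1,\dots,Y_l\in\log\Gamma$ such that
\[
k(t)=\exp(t_1Y_1)\cdots\exp(t_lY_l)
\]
maps $\mathbb{R}^l$ onto $G$ and $\mathbb{Z}^l$ into $\Gamma$. We divide $G$ by the identity component of $\ker\pi$ and replace $\Gamma$ by its image. This image need not be discrete. It is still cocompact, and the map $k$ keeps the stated properties.

Now $\ker\pi$ is discrete, so the center $Z$ is one-dimensional. Moreover $K_\pi=Z$, because commutators with elements of $K_\pi$ lie in $\ker\pi$ and $G$ is connected. Put $Q=G/Z$. The original group $\Gamma K_\pi$ is closed exactly when the image of $\Gamma$ in $Q$ is discrete. We use the same letter for an element of $G$ and its image in $Q$.

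Fix a left invariant Riemannian metric on $Q$. Let $|q|$ be the distance from $q$ to the identity, and $\Omega_R=\{q:|q|\le R\}$. There is $D\geq1$ with $\vol(\Omega_R)\asymp R^D$ for $R\ge1$ \cite{Gu}. Since $\mathrm{Ad}$ grows polynomially, for $\psi\in\HH^\infty$ every continuous seminorm of $\pi(g)\psi$ in $\HH^\infty$ is bounded by a polynomial in $|g|$.
\end{remark}

\begin{remark}\label{rem:known}
Let $\ell\in\mathfrak{g}^*$ lie in the coadjoint orbit of $\pi$, with stabilizer $\mathfrak{g}(\ell)$. Choose a Jordan--H\"older basis $X_1,X_2,\dots$ in which $X_1$ spans the center $\mathfrak{z}$ and an initial segment spans $\mathfrak{z}_2=\{Y:[Y,\mathfrak{g}]\subset\mathfrak{z}\}$. An index $j$ is a \emph{jump index} if $X_j\notin\mathfrak{g}(\ell)+\operatorname{span}\{X_1,\dots,X_{j-1}\}$. Let $\mathfrak{p}$ be spanned by the $X_j$ with jump indices, and let $\mathfrak{s}$ be spanned by the other $X_j$ with $j\geq2$.

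(i) By Pedersen's theorem \cite{Pe}, see also \cite[Theorem 3.7]{BB}, the map $(u,w)\mapsto\langle u,\pi(\exp\,\cdot\,)w\rangle$ is continuous from $\HH^\infty\times\HH^\infty$ to the Schwartz space of $\mathfrak{p}$. For a suitable Lebesgue measure,
\begin{equation}\label{eq:ped}
\int_{\mathfrak{p}}\langle u,\pi(\exp X)w\rangle\,\pi(\exp X)w\,dX=\|w\|^2u .
\end{equation}

(ii) The group law is triangular in the chosen basis. Hence $(X,Y)\mapsto q=\exp X\exp Y$ is a diffeomorphism $\mathfrak{p}\times\mathfrak{s}\to Q$ that carries Lebesgue measure to Haar measure. Setting $\pi(q)=\pi(\exp X\exp Y)$, we have $\pi(q)\pi(q')=\sigma(q,q')\pi(qq')$ with a continuous unimodular function $\sigma$. Since $\pi$ is not square-integrable modulo $Z$, part (i) forces $\mathfrak{s}\ne\{0\}$.

(iii) If $Y\in\mathfrak{z}_2\cap\mathfrak{g}(\ell)$, then $[Y,\mathfrak{g}]\subset\mathfrak{z}\cap\ker\ell=\{0\}$. So $2,\dots,\dim\mathfrak{z}_2$ are jump indices. By (i), matrix coefficients of smooth vectors decay faster than any power of $|q|$ on the center $Z(Q)$.

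(iv) By Howe and Moore \cite[Sections 6 and 7]{HM}, see also \cite[Section 8]{BG}, there are $p<\infty$ and a dense subspace $\DD\subset\HH$ such that the moduli of all matrix coefficients of vectors in $\DD$ belong to $L^p(Q)$. This property passes to the span of $\pi(C_c^\infty(G))\DD$. We may thus assume that $\DD\subset\HH^\infty$.
\end{remark}

The next lemma is the only place where the failure of square-integrability is used. It says that a large piece of the orbit of a smooth vector is very close to a space whose dimension is negligible compared with the volume of the piece.

\begin{lemma}\label{lem:dim}
Let $\eta\in\HH^\infty$ and $b>0$. For all sufficiently large $R$ there is a subspace $E_R\subset\HH$ with
\[
\dim E_R\le\frac{R^D}{(\log R)^3},\qquad \sup_{q\in\Omega_R}\dist(\pi(q)\eta,E_R)\le R^{-b}.
\]
\end{lemma}

\begin{proof}
We may assume $\|\eta\|=1$. Let $S\subset\mathfrak{s}$ be the ball about zero of volume $v=(\log R)^6$. For $q=\exp X\exp Y$ define
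\[
c(q)=\begin{cases}v^{-1}\langle\eta,\pi(q)\eta\rangle&\text{if }Y\in S\text{ and }|q|\le\sqrt R,\\ 0&\text{otherwise.}\end{cases}
\]
Apply \eqref{eq:ped} with $u=\eta$ and $w=\pi(\exp Y)\eta$, and average over $Y\in S$. This gives $\|c\|_2^2\le1/v$. It also shows that $\int c(q)\pi(q)\eta\,dq$ would equal $\eta$ if the condition $|q|\le\sqrt R$ were dropped.

On the omitted region we have $\|X\|\gtrsim\sqrt R$. For $Y\in S$, each Schwartz seminorm of the coefficient, as a function of $X$, is bounded by a power of $\log R$. Consequently
\[
\epsilon_R:=\Big\|\eta-\int_Qc(q)\pi(q)\eta\,dq\Big\|
\]
decays faster than any power of $R$.

Put $m=\lceil(\log R)^2\rceil$, $R_j=R+j\sqrt R$ and $V=\vol(\Omega_{2R})$. For large $R$ we have $R_{m+1}\le2R$. Define $\Theta_j:L^2(\Omega_{R_j})\to\HH$ and $C_j:L^2(\Omega_{R_j})\to L^2(\Omega_{R_{j+1}})$ by
\[
\Theta_j\phi=\int\phi(q)\pi(q)\eta\,dq,\qquad C_j\phi=\int\phi(q)\,c_q\,dq,
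\]
where $c_q(q')=\sigma(q,q^{-1}q')\,c(q^{-1}q')$. For $q\in\Omega_{R_j}$ we have
\begin{equation}\label{eq:repr}
\|\pi(q)\eta-\Theta_{j+1}c_q\|=\epsilon_R .
\end{equation}
It follows that, for $0\le j\le m$,
\[
\|\Theta_{j+1}\|\le\sqrt V,\qquad\|\Theta_j-\Theta_{j+1}C_j\|\le\epsilon_R\sqrt V,\qquad\|C_j\|_{HS}^2\le V/v .
\]

By the singular value decomposition, $C_j=C_j'+C_j''$ with $\operatorname{rank}C_j'\le4V/v$ and $\|C_j''\|\le1/2$. Let $\Pi_0=\mathrm{id}$ and $\Pi_j=C_j''\cdots C_1''$. Telescoping gives
\[
\Theta_1=\sum_{j=1}^m\Theta_{j+1}C_j'\Pi_{j-1}+\sum_{j=1}^m(\Theta_j-\Theta_{j+1}C_j)\Pi_{j-1}+\Theta_{m+1}\Pi_m .
\]
Let $E_R$ be the range of the first sum. Its dimension is at most $4mV/v=O(R^D/(\log R)^4)$. The other terms have total norm at most $(2\epsilon_R+2^{-m})\sqrt V$. Using \eqref{eq:repr} with $j=0$, and $\|c_q\|_2\le1$, we get
\[
\dist(\pi(q)\eta,E_R)\le\epsilon_R+(2\epsilon_R+2^{-m})\sqrt V\qquad(q\in\Omega_R).
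\]
The right-hand side decays faster than any power of $R$.
\end{proof}

Choose a maximal $1$-separated subset of the intersection of $\Omega_R$ with the image of $\Gamma$. Let $B_R\subset\Gamma$ contain one preimage of each of its points. By cocompactness, $N:=|B_R|\asymp R^D$ for large $R$. In contrast to Lemma \ref{lem:dim}, suitable conjugates of these points yield families with a uniform Bessel bound.

\begin{lemma}\label{lem:conj}
For each $\psi\in\DD$ there is $\beta>0$ with the following property. For all large $R$ there is $k_R\in\Gamma$ such that, for every $b\in B_R$, the family
\[
\big(\pi(k_R\,gb^{-1}k_R^{-1})\psi\big)_{g\in B_R}
\]
has Bessel bound $\beta$. If the image of $\Gamma$ in $Q$ is discrete, we can arrange that $|k_R|$ grows at most polynomially in $R$.
\end{lemma}

\begin{proof}
The function $\varphi(q)=|\langle\psi,\pi(q)\psi\rangle|$ belongs to $L^p(Q)$. It is Lipschitz because $\psi$ is smooth. Hence it vanishes at infinity. The entries of the Gram matrix of our family have moduli $\varphi(k_Rxk_R^{-1})$, where
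\[
x=bg^{-1}g'b^{-1}\in Q,\qquad g,g'\in B_R .
\]
By Schur's test it suffices to bound their sum over $g'$.

If $x\in Z(Q)$, then $k_Rxk_R^{-1}=x=g^{-1}g'$. For fixed $g$ these points are $1$-separated. By Remark \ref{rem:known}(iii), their contribution is bounded by a constant depending only on $\psi$.

Let $\mathcal{X}$ be the set of noncentral elements $x$ that occur, so that $|\mathcal{X}|\le N^3$. It remains to find $k_R$ with
\begin{equation}\label{eq:small}
\varphi(k_Rxk_R^{-1})\le1/N\qquad(x\in\mathcal{X}).
\end{equation}
For $x\in\mathcal{X}$, the map $P_x(t)=\log(k(t)xk(t)^{-1})$ from $\mathbb{R}^l$ to the Lie algebra of $Q$ is polynomial, of degree at most some $d$ independent of $x$. It is nonconstant, because $k$ is onto and $x$ is noncentral. Choose $t\in\mathbb{Z}^l$ with $P_x(t)\ne P_x(0)$ for all $x\in\mathcal{X}$. Then $P_x(jt)\to\infty$ as $j\to\infty$, so $k_R=k(jt)$ satisfies \eqref{eq:small} for a large integer $j$.

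Now assume that the image of $\Gamma$ is discrete, and let $\mathcal{Y}$ be the set of its points at which $\varphi>1/N$. For a small constant $c>0$, the balls of radius $c/N$ about these points are disjoint, and $\varphi\ge1/(2N)$ on them. Since $\varphi\in L^p(Q)$, we get $|\mathcal{Y}|=O(N^{p+\dim Q})$.

For $x\in\mathcal{X}$ and $y\in\mathcal{Y}$, the Schwartz--Zippel lemma shows that $P_x(t)=\log y$ holds for at most a proportion $d/J$ of all $t\in\{1,\dots,J\}^l$. With $J=d|\mathcal{X}||\mathcal{Y}|+1$, some $t$ avoids all these equations. Then $k_R=k(t)$ satisfies \eqref{eq:small}, and $|k_R|=O(J)$ grows polynomially in $R$.
\end{proof}

We can now prove the main result. In its statement, $G$ and $\Gamma$ are again the original groups.

\begin{theorem}\label{thm:main}
Let $G$ be a simply connected, connected nilpotent Lie group. Let $(\pi,\HH)$ be an irreducible unitary representation that is not square-integrable modulo $K_\pi$, and let $\Gamma$ be any lattice in $G$.
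\begin{enumerate}
\item[(a)] The windows doing phase retrieval on $\Gamma$ form a residual subset of $\HH$.
\item[(b)] If $\Gamma K_\pi$ is closed, the smooth windows doing phase retrieval on $\Gamma$ form a residual subset of $\HH^\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
Make the reduction of Remark \ref{rem:setup}. We verify the hypothesis of Lemma \ref{lem:crit} with $\alpha=1/8$ and with $\DD$ from Remark \ref{rem:known}(iv). Take $\WW=\HH$ for part (a), and $\WW=\HH^\infty$ for part (b).

Given $\psi\in\DD$ and $\kappa>0$, take $\beta$ from Lemma \ref{lem:conj} and put $C=C_0\sqrt\beta$. Let $f_0,h_0,\eta_0$ and $\mathcal{U}$ be given. In Lemma \ref{lem:crit} the vector $\eta_0$ serves only to locate a given open subset of $\WW$, so it suffices to treat a dense set of $\eta_0$. We therefore assume $\eta_0\in\HH^\infty$. The parameter $R$ will be taken large.

\medskip\noindent\textbf{Step 1: The perturbation.}
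Put $n=\lfloor R^D/(\log R)^2\rfloor$. Since $N\asymp R^D$, we have $n\log N/N\to0$. Apply Lemma \ref{lem:random} to the operators $W_g=\pi(k_Rg)$, $g\in B_R$; its Bessel assumption holds by Lemma \ref{lem:conj}. This defines $g_i$, $U_i$, $\omega$ and
\[
\xi=\sum_{j=1}^n\overline{\omega_j}\,\pi(g_j^{-1}k_R^{-1})\psi\in\HH^\infty .
\]
Conditions (b) and (c) of Lemma \ref{lem:crit} hold for large $R$.

\medskip\noindent\textbf{Step 2: Its size.}
Choose a continuous seminorm on $\WW$ whose closed unit ball lies in $\mathcal{U}$. There is $a>0$ such that this seminorm of $\xi$ is at most $R^a$, for all outcomes and all large $R$. For $\WW=\HH$ this follows from $\|\xi\|\le n\|\psi\|$. For $\WW=\HH^\infty$ it follows from Remark \ref{rem:setup} and the polynomial bound on $|k_R|$. Put $\varepsilon=R^{-a}$. Then $\varepsilon\xi\in\mathcal{U}$.

\medskip\noindent\textbf{Step 3: The space $M$.}
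Apply Lemma \ref{lem:dim} to $\eta_0$ with $b=a+1$, and let $P$ be the orthogonal projection onto $E_R$. Define
\[
M=\big\{\big(\langle u,P\pi(g_i)\eta_0\rangle\big)_{i=1}^n:\ u\in\HH\big\}.
\]
This space is independent of $\omega$, and $\dim M\le\dim E_R\le n/8$ for large $R$. For $\|f\|\le1$, the choice $u=\pi(k_R)^*f$ gives
\[
\dist_1(T_{\eta_0}f,M)\le nR^{-a-1}\le\varepsilon\kappa n
\]
as soon as $R\ge1/\kappa$. Thus condition (a) holds as well, and Lemma \ref{lem:crit} finishes the proof.
\end{proof}

The assumption in part (b) is automatic when $K_\pi$ is the center of $G$, because the center is rational with respect to every lattice \cite[Chapter 5]{CG}. Under that assumption, the hypothesis on $\pi$ is also necessary in the following sense.

\begin{corollary}\label{cor:char}
Let $\pi$ be an irreducible unitary representation, of dimension greater than one, of a simply connected, connected nilpotent Lie group $G$. Let $\Gamma<G$ be a lattice with $\Gamma K_\pi$ closed. The following are equivalent.
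\begin{enumerate}
\item[(a)] The coadjoint orbit of $\pi$ is not an affine subspace.
\item[(b)] For every finite index subgroup of $\Gamma$, some window does phase retrieval on it.
\item[(c)] One smooth window does phase retrieval on every finite index subgroup of $\Gamma$.
\end{enumerate}
\end{corollary}

\begin{proof}
The group $\Gamma$ is finitely generated, so it has countably many finite index subgroups. Each is a lattice with discrete image in $G/K_\pi$. Hence (a) implies (c), by Theorem \ref{thm:main}(b) and Baire's theorem. Clearly (c) implies (b).

If (a) fails, then $\pi$ is square-integrable modulo $K_\pi$, with formal degree $d_\pi>0$. By the density theorem \cite{Be,RV}, a lattice $\Lambda<G/K_\pi$ has an orbit with dense span only if $d_\pi\operatorname{covol}(\Lambda)\le1$. The image of $\Gamma$ is an infinite, finitely generated nilpotent group, so it has subgroups of arbitrarily large finite index. The preimage in $\Gamma$ of such a subgroup of large index has no orbit with dense span. Thus (b) fails.
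\end{proof}

\section{Discrete amenable groups}\label{sec:icc}

In this section the approximating spaces have small but positive relative dimension, and the constant $1/4$ of Lemma \ref{lem:count} becomes visible.

Let $\Gamma$ be a countably infinite group with a normalized cocycle $\sigma:\Gamma\times\Gamma\to\mathbb{T}$. The twisted regular representation on $\ell^2(\Gamma)$ is $\lambda(g)\delta_{g'}=\sigma(g,g')\delta_{gg'}$. The von Neumann algebra $\mathcal{M}=\lambda(\Gamma)''$ carries the trace $\tau(x)=\langle x\delta_1,\delta_1\rangle$ and the norm $\|x\|_2=\|x\delta_1\|$.

Let $\HH\ne\{0\}$ be a closed invariant subspace, with orthogonal projection $P_\HH$, and let $\pi$ be the restriction of $\lambda$ to $\HH$. Up to equivalence, these are all the projective representations having an orbit that is a frame. The orbit of $\eta_*=P_\HH\delta_1$ is a Parseval frame, and the \emph{von Neumann dimension} is
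\[
\dim_\Gamma\HH=\|\eta_*\|^2 .
\]
Its reciprocal is the redundancy of this frame. Since $\Gamma$ is infinite, $\HH$ is infinite-dimensional.

Let $\WW$ be the space of \emph{Bessel vectors}, those $\eta\in\HH$ for which $V_\eta:\HH\to\ell^2(\Gamma)$ is bounded. With the norm $\|V_\eta\|\ge\|\eta\|$ it is a Banach space. It contains the orbit of $\eta_*$, so it is dense in $\HH$. For $\eta\in\WW$ the operator $V_\eta^*$ intertwines $\lambda$ and $\pi$, whence $V_\eta^*(x\delta_1)=x\eta$ for $x\in\mathcal{M}$. Together with $\|yx\|_2\le\|y\|_2\|x\|$, this gives
\begin{equation}\label{eq:bessel}
\|x\eta\|\le\|x\|_2\|V_\eta\|,\qquad\|V_{x\eta}\|\le\|x\|\,\|V_\eta\| .
\end{equation}

The group $\Gamma$ is called ICC if all its nontrivial conjugacy classes are infinite. For such groups the following standard observation replaces Lemma \ref{lem:conj}.

\begin{lemma}\label{lem:icc}
If $\Gamma$ is ICC, there is a sequence $(k_j)$ in $\Gamma$ such that
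\[
\langle f,\pi(k_j)\,x\,\pi(k_j)^*\psi\rangle\longrightarrow\overline{\tau(x)}\,\langle f,\psi\rangle\qquad(x\in\mathcal{M},\ f\in\HH,\ \psi\in\WW).
\]
\end{lemma}

\begin{proof}
For $g\ne1$ and $g'\in\Gamma$, the set of $k$ with $kgk^{-1}=g'$ is empty or a coset of a subgroup of infinite index. Finitely many such cosets cannot cover $\Gamma$ \cite{Ne}. So there is a sequence $(k_j)$ with $k_jgk_j^{-1}\to\infty$ for every $g\neq1$. Since $V_\psi f\in\ell^2(\Gamma)$, the claim holds for $x=\lambda(g)$. The general case follows by approximation in $\|\cdot\|_2$, using \eqref{eq:bessel} and the invariance of $\|\cdot\|_2$ under conjugation.
\end{proof}

\begin{theorem}\label{thm:icc}
Let $\Gamma$ be a countably infinite amenable ICC group. Let $(\pi,\HH)$ be a subrepresentation of a twisted regular representation of $\Gamma$, with $0<\dim_\Gamma\HH<1/4$. Then a residual set of Bessel vectors does phase retrieval on $\Gamma$. Moreover, there is $\eta\in\HH$ such that $(\pi(g)\eta)_{g\in\Gamma}$ is a Parseval frame and does phase retrieval.
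\end{theorem}

\begin{proof}
Fix $\alpha$ with $\dim_\Gamma\HH<\alpha<1/4$. We verify the hypothesis of Lemma \ref{lem:crit} with $\DD=\WW$. Given $\psi$ and $\kappa$, choose $L>0$ with $\sqrt3\,\|\psi\|/L\le\kappa/2$, and choose $C>L\|V_\psi\|$. Given $f_0,h_0,\eta_0$ and $\mathcal{U}$, choose $\varepsilon_0>0$ such that $\mathcal{U}$ contains the closed ball of radius $\varepsilon_0C$ in $\WW$. Then choose $0<t<1$ with $\sqrt t\,\|V_{\eta_0}\|\le\varepsilon_0\kappa$.

\medskip\noindent\textbf{Step 1: The space $M$.}
We count eigenvalues as in Landau's density theorem \cite{La}. Let $P$ be the projection of $\ell^2(\Gamma)$ onto the closure of $V_{\eta_0}\HH$. It commutes with $\lambda$. By polar decomposition its range is equivalent to a subrepresentation of $\pi$, so $\|P\delta_1\|^2\le\dim_\Gamma\HH$.

For a finite set $B=\{b_1,\dots,b_n\}\subset\Gamma$, let $P_B$ be the compression of $P$ to $\ell^2(B)=\mathbb{C}^n$. Then
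\[
\tr P_B\le n\dim_\Gamma\HH,\qquad \tr(P_B-P_B^2)=\sum_{g\in\Gamma}|P\delta_1(g)|^2\,|Bg\setminus B| .
\]
Along a right F{\o}lner sequence, the last sum is $o(n)$.

Let $M$ be spanned by the eigenvectors of $P_B$ with eigenvalue greater than $t$. Since $\mu+\mu(1-\mu)/t\ge1$ for $t<\mu\le1$, we have
\[
\dim M\le\tr P_B+t^{-1}\tr(P_B-P_B^2).
\]
We can therefore fix $B$ with $n\ge2$ and $\dim M\le\alpha n$. Put $\varepsilon=\varepsilon_0/\sqrt n$.

For $F$ in the range of $P$, the $\ell^2$-distance from $F|_B$ to $M$ is at most $\sqrt t\,\|F\|$. We take $U_i=\pi(k)\pi(b_i)$, with $k\in\Gamma$ to be chosen below. Then $T_{\eta_0}f$ is the restriction of $V_{\eta_0}(\pi(k)^*f)$ to $B$. For every $k$ and $\|f\|\le1$, it follows that
\[
\dist_1(T_{\eta_0}f,M)\le\sqrt{nt}\,\|V_{\eta_0}\|\le\varepsilon\kappa n .
\]

\medskip\noindent\textbf{Step 2: The perturbation.}
Let $\omega\in A^n$ be uniformly distributed, and define
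\[
x=\sum_{j=1}^n\overline{\omega_j}\,\lambda(b_j)^*,\qquad y=x\,\mathbf{1}_{[0,L^2n]}(x^*x),\qquad\xi=y\,\pi(k)^*\psi .
\]
Then $\|y\|\le L\sqrt n$, so $\|V_\xi\|\le C\sqrt n$ by \eqref{eq:bessel}. Hence $\varepsilon\xi\in\mathcal{U}$ and $\|T_\xi\|_{\HH\to\ell^1}\le Cn$. Together with Step 1, this gives conditions (a) and (c) of Lemma \ref{lem:crit}, for every choice of $k$.

\medskip\noindent\textbf{Step 3: The choice of $k$.}
In the expansion of $\EE\,\tau((x^*x)^2)$, a term vanishes unless its four indices agree in pairs. So this expectation is at most $3n^2$, and
\[
\EE\,\|x-y\|_2^2\le\frac{\EE\,\tau((x^*x)^2)}{L^2n}\le\frac{3n}{L^2}.
\]
Put $\omega_i'=\overline{\tau(\lambda(b_i)y)}$. Since $\omega_i=\overline{\tau(\lambda(b_i)x)}$, Bessel's inequality gives $\|\omega-\omega'\|_1\le\sqrt n\,\|x-y\|_2$. Therefore
\[
\|\psi\|\;\EE\,\|\omega-\omega'\|_1\le\kappa n/2 .
\]

On the other hand,
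\[
(T_\xi f)_i=\langle f,\pi(k)\,\lambda(b_i)y\,\pi(k)^*\psi\rangle ,
\]
and $y$ does not depend on $k$. There are finitely many $i$ and $\omega$. By Lemma \ref{lem:icc}, one element $k$ satisfies
\[
|(T_\xi f)_i-\langle f,\psi\rangle\omega_i'|\le\kappa/2
\]
for all $i$, all $\omega$ and $f\in\{f_0,h_0\}$. This yields condition (b), and Lemma \ref{lem:crit} proves the first assertion.

\medskip\noindent\textbf{Step 4: Parseval frames.}
The vectors whose orbit is a frame form an open subset of $\WW$, which contains $\eta_*$. Hence one of them, say $\zeta$, does phase retrieval. Its frame operator $S=V_\zeta^*V_\zeta$ is invertible and commutes with $\pi$. The orbit of $\eta=S^{-1/2}\zeta$ is a Parseval frame, and it does phase retrieval because $V_\eta=V_\zeta S^{-1/2}$.
\end{proof}

\begin{remark}\label{rem:sharp}
The ICC assumption cannot be dropped. Dense lattices in Example \ref{ex:heis} give projective representations of $\mathbb{Z}^2$ of arbitrarily small von Neumann dimension for which no window does phase retrieval.

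The constant $1/4$ cannot be replaced by a number greater than $1/2$. Let $\sigma=1$ and $\dim_\Gamma\HH>1/2$, and suppose that the orbit of $\eta$ is a frame. The space $V_\eta\HH$ and its complex conjugate are closed and invariant, and both have von Neumann dimension greater than $1/2$. Their intersection is thus nonzero, hence infinite-dimensional. It contains linearly independent real functions $F_1,F_2$. The functions $F_1\pm iF_2$ have the same modulus and are not proportional.
\end{remark}

\section*{Concluding remarks}

For nilpotent Lie groups, an open case is that of representations which are square-integrable modulo $K_\pi$, with $G/K_\pi$ nonabelian. If the lattice has discrete image in $G/K_\pi$, the density theorem requires it to be dense enough. We do not know whether high density is also sufficient. Lemma \ref{lem:dim} is not available in this case, and Theorem \ref{thm:icc} does not apply, because a nontrivial nilpotent group has a nontrivial center.

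It would also be interesting to determine the best constant in Theorem \ref{thm:icc}, which lies between $1/4$ and $1/2$ by Remark \ref{rem:sharp}, and to know whether amenability is needed.

Finally, our windows come from a category argument, and we prove uniqueness only, not stability. On the full group, Gaussians do phase retrieval in suitable realizations \cite{FO}. We know of no comparably explicit window for a lattice, even in Example \ref{ex:engel}.

\end{document}
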